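# Convergence Rates and Lower Bounds for Anytime Capacity Expansion in Medical Residency Match

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how quickly an anytime search can allocate $B$ extra seats among $H$ hospitals so as to reduce the total resident ranking under deferred acceptance. The only assumption-free guarantee for the tree search of Abe, Komiyama, and Iwasaki requires it to exhaust its tree. For markets without hospital-wise limits, we construct a search that misses at most a $66N^{-1/H}$ share of the best improvement after $N$ rounds, regardless of $B$ and the number of residents. Our main lower bound shows that this exponent is asymptotically optimal under the Strong Exponential Time Hypothesis: for any fixed $\eta>0$, no method with polynomial-time rounds attains the rate $N^{-(1+\eta)/H}$ for all $H$. Hospital-wise limits change the answer. With them, we show unconditionally that a search that learns hospital preferences only through the resulting matchings must, in the worst case, try a constant fraction of all full-budget expansions to secure any fixed share of the improvement.

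## 1 Introduction

This paper asks what a policymaker can be promised on stopping a capacity expansion search early. A residency match has $D$ residents and $H$ hospitals. The policymaker distributes $B$ extra seats, and the deferred acceptance (DA) algorithm [Gale and Shapley, 1962] assigns the residents. The aim, proposed by Bobbio et al. [2021], is to minimize the sum of the ranks that residents give to their assignments.

Abe et al. [2022] search the expansions with the upper confidence tree (UCT) method, calling DA once per round. Their method performs well in experiments with 5 to about 50 hospitals and a thousand or more residents. Its guarantees are weaker. Their Proposition 4 waits until the whole tree has been developed, and the tree has order $B^{H-1}$ leaves or more for fixed $H$. Their Theorem 5 needs a confidence assumption that they themselves regard as very strong.

We determine how far such guarantees can be improved. Call the reduction in total ranking the *gain*. As Table 1 shows, the answer depends on whether hospitals have individual expansion limits, which is the feature that separates the two synthetic datasets of Abe et al.

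*Table 1: Share of the optimal gain that can be guaranteed. Here $\eta>0$ is any small constant, $f$ is any computable function, and $\mathcal L$ is the set of expansions that use the full budget. The hypotheses are stated in Section 2.*

| Setting | Attainable | Not attainable |
|---|---|---|
| No limits, $N$ polynomial-time rounds | $1-66N^{-1/H}$ | $1-f(H)N^{-(1+\eta)/H}$, under SETH |
| No limits, polynomial time | $\Omega((\log H)/H)$ | $H^{\eta-1}$, under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| Limits, $N$ black-box calls to DA | $1$, once $N\ge\lvert\mathcal L\rvert$ | more than $\eta$ with probability above $(N+1)/\lvert\mathcal L\rvert$, unconditionally |
| Limits, whole input visible | $1$, in time $(D+B)^{O(H)}$ | $\eta$ in time $f(H)D^{o(H)}$, under ETH |

The first row is our main result. Its lower bound encodes any constraint satisfaction problem of bounded arity with $r$ variables in a market with only $r+4$ hospitals. The loss in average rank caused by unsatisfiability is inversely proportional to the domain size, whatever the arity. These two properties make the exponent tight. The upper bound comes from a tree whose edges distribute units of gain in place of seats.

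The closest earlier results concern the complexity of capacity modification. Bobbio et al. [2022] show that the total ranking is NP-hard to approximate within $(D/2)^{(1-\eta)/2}$, in markets with more hospitals than residents. Chen and Csáji [2023] study expansions that yield perfect or efficient stable matchings. They prove hardness with the budget as the parameter and leave the number of schools as a parameter for future work. Our results settle that parameter for the total ranking without limits: the problem is W[1]-hard but has an efficient parameterized approximation scheme.

Gokhale et al. [2024] show that adding seats to match one given pair is easy without individual limits and NP-hard with them, which anticipates the division in Table 1. Kumano and Kurino [2022] and Afacan et al. [2024] seek quotas whose outcomes are Pareto undominated. We know of no earlier worst-case convergence rate for the total ranking.

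## 2 Problem Setup

Residents and hospitals have strict, complete preferences. Hospital $h$ has a quota $q_h\ge0$, and $\sum_h q_h\ge D$. We write $|t|=\sum_h t_h$ and let $\mathbf 1_h$ be the unit vector of $h$. The feasible expansions are
$$\Theta=\{t\in\mathbb N^H:\ |t|\le B,\ t_h\le b_h\text{ for all }h\}.$$
A market has *no limits* if $b_h=B$ for every $h$.

Let $M_t$ be the outcome of resident-proposing DA with quotas $q+t$. The cost and the gain of $t$ are
$$C(t)=\sum_d \mathrm{rank}_d(M_t(d)),\qquad G(t)=C(0)-C(t).$$
Their optimal values over $\Theta$ are $C^*$ and $G^*$. Note that $C^*\ge D$ and $G^*\le HD$.

An assignment $M$ of all residents to hospitals is *fair* if, whenever $d$ prefers $h$ to $M(d)$, hospital $h$ ranks every member of $M(h)$ above $d$. Stable matchings are fair. The next fact is standard; see Balinski and Sönmez [1999].

**Proposition 1** (Fair assignments). *If $M$ is fair and $|M(h)|\le q_h+t_h$ for all $h$, then every resident weakly prefers $M_t$ to $M$. In particular, adding seats harms no resident.*

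*Proof.* Suppose that DA rejects some $d$ from $h=M(d)$, and take the first such rejection. Then $h$ holds $q_h+t_h$ residents ranked above $d$, and one of them, $d'$, is not in $M(h)$. As $M(d')$ has not rejected $d'$, she prefers $h$ to $M(d')$. This contradicts fairness. ∎

**Remark 1** (Dummy hospital). Each market that we construct has a hospital $\varnothing$ with quota $D$, which is counted in $H$. It never rejects anyone. We therefore give a resident's list only down to $\varnothing$, and a hospital's list only for the residents who prefer it to $\varnothing$. Omitted entries come last, and unspecified orders are fixed arbitrarily.

**Remark 2** (Hypotheses). The Exponential Time Hypothesis (ETH) says that 3-SAT on $\nu$ variables needs time $2^{\Omega(\nu)}$. Its strong form (SETH) says that there is no $\gamma>0$ such that $k$-SAT is solvable in time $O(2^{(1-\gamma)\nu})$ for every $k$ [Impagliazzo and Paturi, 2001]. We use two known results.

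- Finding an $r$-clique in an $n$-vertex graph is W[1]-hard. Under ETH it cannot be done in time $f(r)n^{o(r)}$ [Chen et al., 2006].
- Assume the Small Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then for every $\eta>0$, no polynomial-time algorithm approximates the maximum balanced biclique of a bipartite graph within $n^{1-\eta}$ [Manurangsi, 2017, Theorem 3].

Throughout, $f$ is an arbitrary computable function. The conditional lower bounds are stated for deterministic algorithms.

## 3 Method

This section gives the search whose rate Section 4 shows to be optimal. It assumes that the market has no limits.

### 3.1 Promises in place of seats

A *promise* is a vector $a\in\{0,\dots,D\}^H$. Let $P_h(a)$ be the first $a_h$ residents on the list of $h$. An expansion $t$ *honors* $a$ if, for every $h$, each $d\in P_h(a)$ weakly prefers $M_t(d)$ to $h$. Promises are thus bounds on admission cutoffs in the sense of Azevedo and Leshno [2016].

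To price a promise, we run DA with the following rule: hospital $h$ rejects an applicant $d$ once $q_h$ of its applicants so far outrank $d$, unless $d\in P_h(a)$. We call this *promised DA*. Let $M^a$ be its outcome, and set
$$t(a)_h=\max\{0,\ |M^a(h)|-q_h\}.$$
Related minimum-seat computations, for prescribed placements, appear in Chen and Csáji [2023, Lemma 3] and Gokhale et al. [2024].

**Proposition 2** (Price of a promise). *The expansion $t(a)$ honors $a$, and $t(a)_h=0$ whenever $a_h=0$. Every $t$ that honors $a$ satisfies $|t|\ge|t(a)|$.*

*Proof.* In promised DA, a hospital that has rejected someone holds at least $q_h$ residents. Since $\sum_hq_h\ge D$, everyone is assigned. Each hospital holds a top segment of its applicants, so $M^a$ is fair. No member of $P_h(a)$ is rejected by $h$, so $t(a)$ honors $a$ by Proposition 1. If $a_h=0$, then $h$ holds at most $q_h$ residents.

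Now let $t$ honor $a$. We show by induction that every rejection made by DA with quotas $q+t$ is also made by promised DA. Suppose this holds until $h$ rejects $d$. Then all applications made so far are also made in promised DA. At least $q_h$ of these applicants outrank $d$ at $h$, and $d\notin P_h(a)$ because $t$ honors $a$. Hence promised DA also rejects $d$ from $h$.

Let $U=\{h:|M^a(h)|<q_h\}$. A hospital in $U$ rejects nobody in promised DA, so $M_t(h)\subseteq M^a(h)$ for $h\in U$. Both assignments place all $D$ residents. Therefore
$$|t(a)|=\sum_{h\notin U}\bigl(|M^a(h)|-q_h\bigr)\le\sum_{h\notin U}\bigl(|M_t(h)|-q_h\bigr)\le|t|.\qquad∎$$

Call $a$ *affordable* if $|t(a)|\le B$. By Proposition 2, this holds exactly when some $t\in\Theta$ honors $a$. Hence any promise below an affordable one is affordable.

Let $u_d(h)=\mathrm{rank}_d(M_0(d))-\mathrm{rank}_d(h)$, and define the *promised gain*
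$$F(a)=\sum_d\max\bigl(\{0\}\cup\{u_d(h):d\in P_h(a)\}\bigr).$$
If $t$ honors $a$, then $G(t)\ge F(a)$. Moreover, $F$ has diminishing returns. With $\vee$ denoting the coordinatewise maximum,
$$F(a'\vee x\mathbf 1_h)-F(a')\le F(a\vee x\mathbf 1_h)-F(a)\qquad\text{for }a\le a'.\tag{1}$$
Indeed, each of the first $x$ residents of $h$ contributes the positive part of $u_d(h)$ minus her current term in $F$, and that term is nondecreasing in $a$.

For a set $S$ of hospitals, let $F_S^*$ be the maximum of $F$ over affordable promises that vanish outside $S$.

**Proposition 3** (Completeness of promises). *If $S_1,\dots,S_p$ partition the hospitals, then $\sum_iF^*_{S_i}\ge G^*$. If $S$ contains all hospitals, then $F^*_S=G^*$.*

*Proof.* Let $t$ be optimal. Let $a_h$ be the position, on the list of $h$, of the last member of $M_t(h)$, with $a_h=0$ if there is none. By stability, $t$ honors $a$. The restriction of $a$ to any $S$ is therefore affordable, and
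$$F_S^*\ge\sum_{h\in S}\ \sum_{d\in M_t(h)}u_d(h).$$
Over a partition, the right-hand sides add up to $G^*$. Conversely, every affordable $a'$ satisfies $F(a')\le G(t(a'))\le G^*$. ∎

### 3.2 Tree representation of promise space

Fix an ordered set $S$ of $s$ hospitals and a unit $\delta>0$. The *promise tree* has root $a=0$, and its edges are labeled by hospitals in $S$. The $h$-child of $a$ is $a\vee x\mathbf 1_h$, where $x$ is the least integer with
$$F(a\vee x\mathbf 1_h)\ge F(a)+\delta.$$
The child is absent if there is no such $x\le D$. Only affordable nodes have children, and labels must be nondecreasing along each path.

The ordering of labels is taken from the iterative priority tree of Abe et al. Enumerating rounded marginal values is a familiar device in submodular maximization, used for example by Badanidiyuru and Vondrák [2014].

One *round* examines the root or one potential child $a$. It computes $t(a)$ and, if $a$ is affordable, $G(t(a))$. This takes at most two deferred acceptance runs and $O(DH)$ further steps.

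**Proposition 4** (Size and accuracy of the tree). *The promise tree can be traversed in at most $\binom{\lfloor F_S^*/\delta\rfloor+1+s}{s}$ rounds. It contains an affordable node $\tilde a$ with $F(\tilde a)>F_S^*-s\delta$.*

*Proof.* Each edge raises $F$ by at least $\delta$, so affordable nodes have depth at most $\lfloor F_S^*/\delta\rfloor$. Distinct rounds correspond to distinct nondecreasing label sequences of length at most $\lfloor F_S^*/\delta\rfloor+1$. The binomial coefficient counts these sequences.

Let $a^*$ attain $F_S^*$. Start at the root and, for each $h\in S$ in order, follow $h$-edges as long as the child exists and is at most $a^*$. All nodes on this walk are affordable. When the walk finishes with $h$ at a node $a$, we have
$$F(a\vee a_h^*\mathbf 1_h)-F(a)<\delta,$$
since otherwise it could take another $h$-edge. Let $\tilde a$ be the final node, and raise its coordinates to those of $a^*$ one at a time. By (1), each of these $s$ changes adds less than $\delta$ to $F$. ∎

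### 3.3 Convergence of the method

The method first computes $F_1=\max_{h\in S}F^*_{\{h\}}$. It then traverses the promise trees with $\delta=F_1,\ F_1/2,\ F_1/4,\dots$, and keeps the best expansion seen, starting from $t=0$. If $F_1=0$, it stops at once.

**Theorem 5.** *In a market with no limits, the expansion $t$ held after $N$ rounds satisfies $G(t)\ge(1-66N^{-1/s})F_S^*$. In particular, when $S$ contains all hospitals,*
$$C(t)-C^*\le 66\,N^{-1/H}\,G^*.$$

Appendix A contains the proof.

**Remark 3** (Implication). A $1-\varepsilon$ share of the optimal gain takes $\lceil(66/\varepsilon)^H\rceil$ rounds. A cost of at most $(1+\varepsilon)C^*$ takes $\lceil(66H/\varepsilon)^H\rceil$ rounds. Neither number depends on $B$ or $D$.

For shorter runs, partition the hospitals into $\lceil H/s\rceil$ sets of size at most $s\le H$, and spend $132^s$ rounds on each. By Proposition 3, the best expansion found has gain at least $sG^*/(4H)$. Taking $s=\lceil\log_2H\rceil$ gives an $\Omega((\log H)/H)$ share in polynomial time.

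## 4 Lower Bounds

This section shows that the guarantees above are close to the best possible, and that they fail under hospital-wise limits.

All our constructions use a *swap gadget of size $Q$*. It has two hospitals $z,z'$ with quotas at least $Q$, and two sets $Z,Z'$ of $Q$ residents each. Members of $Z$ list $z,z',\varnothing$, and members of $Z'$ list $z',z,\varnothing$. Hospital $z$ ranks $Z'$ first, and $z'$ ranks $Z$ first.

An *interrupter* is a resident outside the gadget who prefers $z$ to $\varnothing$ and whom $z$ ranks above all of $Z$. We borrow the name, and the underlying rejection cycle, from Kesten [2010].

**Proposition 6** (Swap gadget). *In every $M_t$, all members of $Z\cup Z'$ are at $z$ or $z'$. If an interrupter is at $\varnothing$, then all of $Z$ is at $z'$.*

*Proof.* Hospital $z'$ never rejects a member of $Z$, and $z$ never rejects a member of $Z'$. If an interrupter is at $\varnothing$ and a member of $Z$ is at $z$, then the interrupter and $z$ form a blocking pair. ∎

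### 4.1 Encoding constraints in a market

Consider a constraint satisfaction problem (CSP) with $r$ variables over $\{0,\dots,n-1\}$. It has $\mu\ge1$ constraints, each on at most $k$ variables. Put $m=r+1$ and $T=rn$.

A *level vector* $\ell\in\{0,\dots,T\}^m$ gives variable $i\le r$ the value $\ell_i\bmod n$. Let $V(\ell)$ be the number of violated constraints. The last coordinate serves as slack, so the CSP is satisfiable exactly when some $\ell$ has $|\ell|=T$ and $V(\ell)=0$.

An *item* is a pair $(i,j)$ with $1\le i\le m$ and $1\le j\le T$. It is *open* under $\ell$ if $j\le\ell_i$, and *closed* otherwise. A *pattern* is a nonempty set of at most $k$ items with distinct first coordinates. It is *hit* if one of its items is open.

We want to express $V$ as a number of required seats. Such a number can only grow as items open, whereas $V$ is arbitrary. We resolve this by adding a large function of $|\ell|$, much as one writes a set function as a difference of submodular functions [Narasimhan and Bilmes, 2005].

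**Proposition 7** (Pattern weights). *There are integers $w_J\ge0$, one for each pattern $J$, and an integer $K$ such that*
$$1\le K\le R:=\sum_Jw_J\le2^{k+1}\mu(mT)^k,$$
*and $\beta(\ell):=\sum_{J\text{ hit}}w_J$ satisfies*
$$\beta(\ell)\ge K+V(\ell)\quad\text{if }|\ell|\ge T,\qquad\text{with equality if }|\ell|=T.\tag{2}$$

*Proof.* Let $y_{ij}$ be the indicator of $\ell_i<j$, and let $y_J=\prod_{(i,j)\in J}y_{ij}$. Thus $y_J=1$ exactly when $J$ is not hit.

The indicator of $\ell_i=v$ is $y_{i,v+1}-y_{iv}$, where $y_{i0}=0$ and $y_{i,T+1}=1$. Write the violation of each constraint as a sum, over its violating tuples of levels, of products of these indicators. For one constraint, a given monomial arises from at most $2^k$ tuples, each time with coefficient $\pm1$. Hence
$$V(\ell)=c_0+\sum_Jc_Jy_J$$
with integer coefficients, and $|c_J|\le\Lambda:=2^k\mu$ for every pattern $J$.

Next, $\sum_{i,j}y_{ij}=mT-|\ell|$ and $y_{ij}y_{ij'}=y_{i,\min(j,j')}$. Expanding the $k$-th power gives
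$$(mT-|\ell|)^k=\sum_Jp_Jy_J,\qquad\sum_Jp_J=(mT)^k.$$
Every $p_J$ is a positive integer, because the items of $J$ can be listed with repetitions to form a sequence of length $k$.

Set $w_J=\Lambda p_J-c_J$. Then $0\le w_J\le2\Lambda p_J$, which gives the bound on $R$. Also
$$\beta(\ell)=R-\sum_Jw_Jy_J=R-c_0-\Lambda(mT-|\ell|)^k+V(\ell).$$
So (2) holds with $K=R-c_0-\Lambda(mT-T)^k$, and (2) implies $K\le R$. Finally, $\beta(0)=0$ gives
$$K=\Lambda\bigl((mT)^k-(mT-T)^k\bigr)-V(0)\ge\Lambda-\mu\ge1.\qquad∎$$

**The market.** Let
$$W=2(k+1)R,\qquad Q=mTW,\qquad B=Q+K.$$
There are hospitals $h_1,\dots,h_m$ with quota $0$, a swap gadget of size $Q$ whose two quotas equal $Q$, and $\varnothing$. Thus $H=r+4$. There are no limits. Besides $Z\cup Z'$, there are two kinds of residents.

- Each pattern $J$ has $w_J$ *testers*. They list the hospitals $h_i$ for which $J$ contains an item $(i,j)$, and then $\varnothing$.
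- Each item $(i,j)$ has $W$ *movers*, who list $h_i,z,\varnothing$. There are $Q$ movers in all.

Hospital $h_i$ ranks residents by item, in the order $j=1,\dots,T$. Within item $(i,j)$, the testers whose patterns contain it come first, followed by its movers. Hospital $z$ ranks $Z'$, then the movers, then $Z$. Every mover is therefore an interrupter.

We have $B\le D=3Q+R\le4Q$. For fixed $k$, this gives $D=O(\mu(r^2n)^{k+1})$, and the market can be built in time $(\mu rn)^{O(k)}$.

The gadget forces a good expansion to pay for a seat for every mover, which leaves $K$ seats for testers. A mover's seat costs the same at $h_i$ as at $z$. However, placing her at $h_i$ requires seating all the testers ranked above her.

**Proposition 8** (Gap). *Let $C_0=4Q-TW$. If the CSP is satisfiable, then $C^*\le C_0+W/2$. Otherwise, $C^*\ge C_0+W$.*

*Proof.* Suppose that $|\ell|=T$ and $V(\ell)=0$. Assign $Z$ to $z$ and $Z'$ to $z'$. Assign the movers of open items to their first choices and the other movers to $z$. Assign each tester to her favorite hospital at which her item is open, or to $\varnothing$ if there is none.

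The residents at $h_i$ belong to open items there, while those who prefer $h_i$ to their assignments belong to closed items. Nobody prefers $z$, $z'$, or $\varnothing$ to her assignment. The assignment is thus fair. It needs $Q+\beta(\ell)=B$ extra seats. By Proposition 1,
$$C^*\le2Q+TW+2(Q-TW)+(k+1)R=C_0+W/2.$$

Now suppose that the CSP is unsatisfiable, and take any $t\in\Theta$. If a mover is at $\varnothing$ in $M_t$, then all of $Z$ has rank 2 by Proposition 6. Counting $Z$, $Z'$, and the movers gives $C(t)\ge4Q\ge C_0+W$.

Otherwise, the movers and the gadget residents occupy $3Q$ seats outside $\varnothing$. There are at most $2Q+B=3Q+K$ such seats, so at most $K$ testers are outside $\varnothing$.

Let $\ell_i$ be the largest $j$ for which a mover of $(i,j)$ is at $h_i$, or $0$ if there is none. A tester whose pattern is hit by $\ell$ outranks a mover admitted to a hospital on her list. By stability, she is not at $\varnothing$. Hence $\beta(\ell)\le K$. Since $V(\ell)\ge1$, (2) forces $|\ell|\le T-1$. So at most $(T-1)W$ movers have rank 1, and
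$$C(t)\ge2Q+2Q-(T-1)W=C_0+W.\qquad∎$$

### 4.2 Optimality of the rate

The main lower bound holds even for the weak goal of approximating the average rank additively.

**Theorem 9.** *Consider markets with no limits.*

1. *Assume SETH, and fix $0<\eta<1$. No algorithm, given a market and $\varepsilon\in(0,1)$, finds $t\in\Theta$ with $C(t)\le C^*+\varepsilon D$ in time*
$$f(H)\cdot(1/\varepsilon)^{(1-\eta)H}\cdot D^{o(H)}.$$
2. *Finding an optimal expansion is W[1]-hard with parameter $H$. Under ETH, it cannot be done in time $f(H)(D+B)^{o(H)}$.*

*Proof.* In the market of Section 4.1, take $\varepsilon=1/(10mT)$. Then $\varepsilon D\le2W/5$. By Proposition 8, an expansion with $C(t)\le C^*+\varepsilon D$ satisfies $C(t)<C_0+W$ exactly when the CSP is satisfiable. One run of DA checks this inequality.

For part 1, suppose that an algorithm exists in which the exponent of $D$ is $g(H)=o(H)$. Take a $k$-CNF formula with $\nu$ variables and no repeated clauses. As in Pătraşcu and Williams [2010], split its variables into $r$ blocks. This gives a CSP of arity at most $k$ with $n=2^{\lceil\nu/r\rceil}$ and $\mu=\mathrm{poly}(\nu)$.

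For fixed $k$ and $r$, we have $1/\varepsilon=O(n)$ and $D=O(\mu n^{k+1})$. The formula is therefore decided in time $n^{\alpha}\,\mathrm{poly}(\nu)$, where
$$\alpha=(1-\eta)(r+4)+(k+1)\,g(r+4)+O(k).$$
For each $k$, a large enough $r$ makes $\alpha\le(1-\eta/2)r$. Thus $k$-SAT is solvable in time $2^{(1-\eta/2)\nu}\mathrm{poly}(\nu)$ for every $k$, contradicting SETH.

For part 2, finding an $r$-clique is a CSP with $k=2$ and $\mu=\binom r2$. The reduction takes polynomial time and has $H=r+4$, so Remark 2 applies. ∎

**Remark 4** (Implication). Suppose that a method with polynomial-time rounds always achieved $C(t)-C^*\le f(H)N^{-(1+\eta)/H}G^*$. Since $G^*\le HD$, it would reach error $\varepsilon D$ within $\lceil(Hf(H)/\varepsilon)^{H/(1+\eta)}\rceil$ rounds, which part 1 excludes. Under SETH, the best convergence exponent is therefore $(1+o(1))/H$ as $H$ grows. This covers every tree representation, hospital ordering, and selection rule whose rounds take polynomial time.

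The polynomial-time guarantee of Remark 3 is also nearly optimal.

**Theorem 10.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $0<\eta<1$. No polynomial-time algorithm finds $t\in\Theta$ with $G(t)\ge H^{\eta-1}G^*$ in every market with no limits.*

Appendix B contains the proof.

### 4.3 Hospital-wise limits

The method of Section 3 places seats wherever promised DA needs them. We now show that its guarantees depend on this freedom.

A *black-box search* knows the quotas, the limits, the budget, all resident lists, and all hospital lists but one. In each round, it chooses $t\in\Theta$ and observes the entire matching $M_t$. It may use randomness and unlimited computation. Every UCT variant of Abe et al. is such a search, since its rewards, popularity scores, and envy scores are determined by the resident lists and the observed matchings.

Let $\mathcal L=\{t\in\Theta:|t|=B\}$. When $\mathcal L$ is nonempty, it contains an optimum by Proposition 1, so $|\mathcal L|$ rounds suffice.

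**Theorem 11.** *Fix $0<\eta<1$, limits $b_1,\dots,b_m$ with sum $\sigma$, and a budget $1\le B\le\sigma$. Add three hospitals with limit $0$, so that $H=m+3$. For every black-box search with $N$ rounds, there is a market with these limits and $O(\sigma/\eta)$ residents on which, with probability at least $1-(N+1)/|\mathcal L|$, the output $t$ satisfies*
$$G(t)\le\eta\,G^*\qquad\text{and}\qquad C(t)\ge(1-\eta)(H-1)\,C^*.$$

*Proof.* Hospital $h_i$ has quota $0$ and limit $b_i$. It ranks residents $d_{i1},\dots,d_{ib_i}$ first, in this order, and each of them lists $h_i,z,\varnothing$. The three further hospitals are $\varnothing$ and those of a swap gadget whose size and quotas equal $Q=\lceil2\sigma/\eta\rceil$.

Insert $h_1,\dots,h_m$ between the two gadget hospitals on the list of every member of $Z\cup Z'$. For $t\in\Theta$, the seats of $h_i$ always go to $d_{i1},\dots,d_{it_i}$. No gadget resident obtains one, so Proposition 6 still holds. The gadget residents thus fill $z$ and $z'$, and every $d_{ij}$ with $j>t_i$ is at $\varnothing$.

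The hidden list is that of $z$. For a secret $\tau\in\mathcal L$, it ranks $Z'$, then the $d_{ij}$ with $j\le\tau_i$, then $Z$, then the remaining $d_{ij}$.

If $t\ne\tau$, then $t_i<\tau_i$ for some $i$, and $d_{i\tau_i}$ is an interrupter at $\varnothing$. So $Z$ fills $z'$ and $Z'$ fills $z$. This determines $M_t$ without reference to $\tau$. The same holds for $t=0$, and hence
$$C(t)\ge2Q(H-1),\qquad G(t)=2|t|\le2\sigma.$$

If $t=\tau$, assigning $Z$ to $z$ and $Z'$ to $z'$ instead is fair, because no interrupter is at $\varnothing$. By Proposition 1, $C^*\le2Q+3\sigma$ and $G^*\ge2Q$. By the choice of $Q$, every $t\ne\tau$ satisfies both inequalities of the theorem.

Draw $\tau$ uniformly from $\mathcal L$, and fix the random choices of the search. Consider the run in which each query $t$ receives the answer described for $t\ne\tau$. Its queries and its output comprise at most $N+1$ expansions. If $\tau$ is not among them, the true run is identical and does not output $\tau$. The success probability is therefore at most $(N+1)/|\mathcal L|$ on average over $\tau$, and so for some fixed $\tau$. ∎

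When every $b_i$ equals $B$, we have $|\mathcal L|=\binom{B+H-4}{B}$. The cost ratio in Theorem 11 is almost the largest possible, since even $t=0$ satisfies $C(0)\le HC^*$.

Reading the hidden list would defeat this particular example. Under ETH, however, full access to the input does not restore the convergence rate.

**Theorem 12.** *Assume ETH, and fix $0<\eta<1$. No algorithm running in time $f(H)D^{o(H)}$ always finds $t\in\Theta$ with $G(t)\ge\eta G^*$, even if two hospitals have limit $0$ and all others have limit $B$.*

Appendix C contains the proof.

## 5 Conclusion

This paper identifies how much an anytime capacity expansion search can guarantee. Without hospital-wise limits, the missing share of the gain decays as $N^{-1/H}$, and the exponent is asymptotically optimal under SETH. With limits, black-box search is no better than enumeration in the worst case, up to a constant factor.

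These are worst-case results. The constant in Theorem 5 is too large to explain the experiments of Abe et al., and we have not tested the promise tree empirically. Open questions include (1) whether UCT performs well on the promise tree in practice, and (2) whether markets without limits can be solved exactly in time $f(H)B^{cH}\mathrm{poly}(D)$ for some $c<1$.

## A Proof of Theorem 5

By Propositions 1 and 2, the promise $x\mathbf 1_h$ is affordable exactly when $B\mathbf 1_h$ honors it. One run of DA therefore determines $F^*_{\{h\}}$, and computing $F_1$ takes $s$ rounds.

Each single-coordinate restriction of an affordable promise is affordable. Together with (1), this gives $F_1\le F_S^*\le sF_1$. The theorem is trivial if $F_1=0$, so assume $F_1>0$.

Pass $j\ge0$ uses $\delta_j=F_1/2^j$. Put
$$x_j=\frac{F_S^*}{s\delta_j}=2^jx_0,\qquad\text{so that}\qquad\frac1s\le x_0\le1.$$
By Proposition 4, this pass finds an expansion with gain at least $(1-1/x_j)F_S^*$. Since $\binom{v}{s}\le(ev/s)^s$, the number of rounds in the pass is at most
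$$\bigl(e(x_j+2)\bigr)^s\le\bigl(3e\max\{x_j,1\}\bigr)^s.$$

At most $s$ passes have $x_j<1$. For the later passes, this bound at least doubles each time. So if $x_j\ge1$, the initialization and passes $0,\dots,j$ together take at most
$$s+s(3e)^s+2(3ex_j)^s\le(2s+2)(3ex_j)^s\le(33x_j)^s$$
rounds. Here we used $2s+2\le4^s$ and $12e<33$.

Let $y=N^{1/s}/33$. If $y\le2$, the claimed lower bound on the gain is nonpositive, and $t=0$ meets it. Otherwise, some $j$ satisfies $1<y/2<x_j\le y$. Pass $j$ then ends within $N$ rounds, and $1/x_j<2/y=66N^{-1/s}$. The last assertion follows from Proposition 3. ∎

## B Proof of Theorem 10

Take a bipartite graph with at least one edge and with sides $A,A'$ of size $n$. Add an isolated vertex to $A'$. Let $\kappa$ be the side size of a largest balanced biclique. We may assume that $\kappa$ is known, by trying every value.

For each $u\in A$, create a swap gadget $(z_u,z'_u,Z_u,Z'_u)$ whose size and quotas equal $Q=n(n+1)$. For each $v\in A'$, create a resident $d_v$ who lists the hospitals $z_u$ with $u$ not adjacent to $v$, and then $\varnothing$. Hospital $z_u$ ranks $Z'_u$, then these residents, then $Z_u$. Set $B=n+1-\kappa$. The market has $H=2n+1$ hospitals.

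**From an expansion to a biclique.** In $M_t$, the gadget residents occupy $2nQ$ seats outside $\varnothing$. Hence at most $|t|$ of the $d_v$ are outside $\varnothing$, and the set $A'_t=\{v:M_t(d_v)=\varnothing\}$ has at least $\kappa$ members. Let $A_t\subseteq A$ be the set of their common neighbors.

If $u\notin A_t$, then an interrupter of its gadget is at $\varnothing$. So all of $Z_u$ is at $z'_u$, and at most $t_{z'_u}$ residents of this gadget have rank 1. The isolated vertex makes $A_0$ empty, so every gadget resident has rank 2 in $M_0$. Each $d_v$ outside $\varnothing$ gains at most $n$. Therefore
$$G(t)\le2Q|A_t|+B+nB\le2Q\bigl(|A_t|+\tfrac12\bigr).\tag{3}$$

**From a biclique to an expansion.** Let $(I,I')$ be a biclique with $|I|=|I'|=\kappa$. Give the residents of gadgets in $I$ their first choices, and the other gadget residents their second choices. Assign $d_v$ to her favorite listed $z_u$ with $u\in I$, or to $\varnothing$ if there is none.

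Any hospital that a resident prefers to her assignment belongs to a gadget outside $I$, and it holds its $Q$ favorite residents. The assignment is thus fair. Every $d_v$ with $v\in I'$ is at $\varnothing$, so at most $B$ extra seats are used. By Proposition 1, $G^*\ge2Q\kappa$.

Now suppose that $G(t)\ge\varphi G^*$ with $\varphi=H^{\eta-1}$. By (3), $|A_t|\ge\varphi\kappa-\frac12$. If $\varphi\kappa\ge1$, then $(A_t,A'_t)$ contains a balanced biclique of side size at least $\varphi\kappa/2$. Otherwise, a single edge is such a biclique. The approximation ratio is at most $2(2n+1)^{1-\eta}$, which is below $n^{1-\eta/2}$ for large $n$. This contradicts Remark 2. ∎

## C Proof of Theorem 12

Apply the construction of Section 4.1 to the $r$-clique problem, so that $k=2$. Keep the testers and the $Y=mTW$ movers, and make the following changes.

- The gadget has size $Q=\lceil(2Y+kR)/\eta\rceil$.
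- Hospital $z$ has quota $Q+Y-TW$, and $z'$ has quota $Q$. Both have limit $0$.
- The budget is $B=TW+K$.

By Proposition 6, at most $Y-TW$ movers can be at $z$. Also, if any mover is at $\varnothing$, then $Z$ fills $z'$, and every gadget resident has rank 2. This happens in $M_0$, where the hospitals $h_i$ have no seats.

If the CSP is satisfiable, the fair assignment from Proposition 8 respects the quotas of $z$ and $z'$. It uses $TW+K$ extra seats at the hospitals $h_i$. It gives every gadget resident her first choice, so $G^*\ge2Q$ by Proposition 1.

Suppose instead that the CSP is unsatisfiable. If some $M_t$ had no mover at $\varnothing$, then at least $TW$ movers, and hence at most $K$ testers, would be at the hospitals $h_i$. The level vector defined in the proof of Proposition 8 would then satisfy $|\ell|\ge T$ and $\beta(\ell)\le K$, contradicting (2). Thus no gadget resident ever gains, and $G^*\le2Y+kR$.

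Since $2\eta Q>2Y+kR$, an expansion with $G(t)\ge\eta G^*$ has gain above $2Y+kR$ exactly when the graph has an $r$-clique. The reduction takes polynomial time and has $H=r+4$. The theorem follows from Remark 2. ∎
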